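# From Pufferfish to Differential Privacy: The Exact Value of Partial Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pufferfish privacy lets a data curator exploit what the adversary does not know. This paper determines how much that can be worth when users are independent. The adversary knows a fraction $q\in(0,1)$ of $n$ records, and the others are drawn from a common, arbitrary distribution. It is shown that every $(\epsilon,\delta)$-pufferfish private mechanism, with $\delta$ slightly below $1/n$, can be simulated by a differentially private mechanism on $n^{2-q+o(1)}$ users. A matching statistical task shows that the exponent $2-q$ is exact for every $q$. It is also proved that the polynomial advantage disappears when $\delta=0$. In that case $O(n\log^7n)$ users suffice, even if the adversary knows only $n/\log n$ records. Neither conversion depends on the alphabet or on the query.

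## 1 INTRODUCTION

Differential privacy (DP) protects a record against an adversary who knows all the other records (Dwork et al., 2006). Real adversaries usually know less, and one would like to turn their ignorance into accuracy.

*Pufferfish privacy*: Kifer and Machanavajjhala (2014) describe the adversary by a class of priors. Song et al. (2017) and Ding (2022) calibrate noise to optimal transport plans computed from these priors, and later work refines the calibration (Pierquin et al., 2024; Yang et al., 2026). Ding also studies a system of independent users. There, noise calibrated to the DP sensitivity suffices for every prior. For the counting query, the Kantorovich plan prescribes exactly this noise, whether or not the users share one distribution. This raises a question about all mechanisms: when users are independent, how much can pufferfish privacy gain over DP?

*Partial knowledge*: If every product prior is allowed, the two definitions coincide (Kifer and Machanavajjhala, 2014). The standard relaxation assumes that the adversary knows some of the records and that the rest are random. It underlies noiseless privacy (Bhaskar et al., 2011), distributional DP (Bassily et al., 2013), DP with partial knowledge (Desfontaines et al., 2019) and statistical privacy (Breutigam and Reischuk, 2026). This literature studies particular queries, composition and the relations between definitions. To our knowledge, the largest possible gain has not been determined for any known fraction strictly between $0$ and $1$. We measure the gain by the number of users needed for a statistical task, as Bun et al. (2023) do for notions of stability.

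The *difficulty* is that a pufferfish guarantee averages over the unknown records. A DP conversion must exclude even one exposed record among $n$, although the output may carry order $n$ bits of harmless information. A bound on the total leakage cannot detect such a record.

### 1.1 Our Contributions

Let the adversary know at most $qn$ records, with the others i.i.d. from an arbitrary distribution.

1. For constant $\epsilon$ and $\delta\le 1/(n\log^8n)$, every $(\epsilon,\delta)$-pufferfish private mechanism has a DP simulator on $n^{2-q+o(1)}$ users (Theorem 1). The simulator reproduces the output law for every data distribution.

2. For every $q\in(0,1)$, there is a task that is solved with $n$ users under pufferfish privacy and needs $n^{2-q-o(1)}$ users under DP (Theorem 2). Thus a polynomial gain survives even when the adversary knows 99% of the data.

3. For $\delta=0$ and $q=1/\log n$, there is always a simulator on $O(n\log^7n)$ users (Theorem 3). Every sample lower bound for a statistical task under approximate DP therefore transfers to pure pufferfish privacy, up to logarithmic factors.

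The exponent has a simple interpretation. A known record can hide among the $n$ records of the database. An unknown record can hide among about $n^2$ values, the largest population that a sample of size $n$ can certify by having no collisions. The weighted geometric mean of these numbers is $n^{q}(n^2)^{1-q}=n^{2-q}$.

The main new tool is Lemma 3. It isolates the exposed records and bounds the information they carry, with an error proportional to their own expected number. Its proof builds on the comparison of noise with erasure (Samorodnitsky, 2016; Polyanskiy and Wu, 2017) and on random pinning (Montanari, 2008; Raghavendra and Tan, 2012). The planted model is that of Mossel et al. (2022) for the spread lemma. We prove all the versions we need.

Logarithms are natural, $[n]=\{1,\dots,n\}$ and $[u]_+=\max\{u,0\}$. Entropy and mutual information are denoted by $H$ and $I$. A $p$-random set contains each element independently with probability $p$. Asymptotic notation refers to $n\to\infty$, and hidden constants may depend on the parameters declared fixed. Two proofs are outlined in the main text and given in full in the supplementary material.

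## 2 PUFFERFISH PRIVACY WITH PARTIAL KNOWLEDGE

User $j\in[n]$ holds a record $S_j$. A mechanism $M(y|s)$ maps the records to a random output $Y$. All alphabets are countable.

A prior $\rho=(A,s_A,\mu)$ fixes the records of the users in $A\subseteq[n]$ to the values $s_A$ and draws the others independently from $\mu$. Let $\mathbb D_q$ contain all such priors with $|A|\le qn$. For $j\notin A$, write $P(\cdot|S_j=a,\rho)$ for the law of $Y$ when record $j$ is set to $a$.

**Definition 1.** $M$ is *$(\epsilon,\delta,q)$-pufferfish private* if
$$P(E|S_j=a,\rho)\le e^{\epsilon}P(E|S_j=b,\rho)+\delta$$
for all $\rho\in\mathbb D_q$, $j\notin A$, records $a,b$ and output sets $E$.

Restricting $a,b$ to the support of $\mu$ gives the same definition, by continuity in $\mu$. The case $q=1$ is $(\epsilon,\delta)$-DP. Averaging over $b\sim\mu$ gives
$$P(E|S_j=a,\rho)\le e^\epsilon P(E|\rho)+\delta. \tag{1}$$

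### 2.1 Simulation

Let $M(\mu^n)$ be the output law when all records are i.i.d. from $\mu$.

**Definition 2.** A mechanism $M'$ on $m$ users is a *DP simulator* of $M$ if it is $(1/\log n,\,n^{-\log n})$-DP and, for every $\mu$, the laws $M'(\mu^m)$ and $M(\mu^n)$ are within total variation distance $1/\log n$.

A *statistical task* is a family of distributions $\mu$, each with a set of valid outputs. Estimation, testing and PAC learning are examples. A simulator solves every task that $M$ solves, losing at most $1/\log n$ in success probability. Its privacy holds for all datasets.

Randomly permuting the inputs preserves both Definition 1 and $M(\mu^n)$. In Sections 3 and 5 we therefore assume that $M$ is symmetric.

## 3 CONVERSION TO DIFFERENTIAL PRIVACY

We first reduce simulation to a guessing game. We then show that a successful guesser yields a set of records that is too predictable for Definition 1.

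### 3.1 Preliminaries

Draw a dataset $D\sim\mu^m$, an independent uniform $n$-subset $\sigma\subseteq[m]$, and $Y\sim M(\cdot|D_\sigma)$. The *tracing probability*
$$t_m(\mu)=\max_\varphi\Pr\big(\varphi(D,Y)\in\sigma\big)$$
is the best chance of naming one user who was sampled. Throughout, we put
$$N=n^2,\qquad \tau=(\log N)^{-7}.$$

### 3.2 Subsampling Mechanism

The following mechanism deletes a random number of worst-case records. This idea comes from the shifted inverse mechanism (Fang et al., 2022) and from privacy wrappers (Kohli and Laskowski, 2023; Linder et al., 2025). Here it is applied to each output probability.

**Lemma 1.** For large $n$, if $t_m(\mu)\le8\tau$ for all $\mu$, then $M$ has a DP simulator on $m$ users.

*Proof.* For $B\subseteq[m]$ and $k\ge0$, define
$$M_B(y|D)=\binom mn^{-1}\sum_{\sigma:\,\sigma\cap B=\emptyset}M(y|D_\sigma),\qquad g_k(y|D)=\min_{|B|\le k}M_B(y|D).$$
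If $D$ and $D'$ differ in one position, adding that position to $B$ shows that
$$g_{k+1}(y|D')\le g_k(y|D). \tag{2}$$

Let $\epsilon'=1/\log n$ and $d=\lceil2\log^3n\rceil$. The mechanism $M'$ draws $k\in\{0,\dots,2d\}$ with probability $w_k\propto e^{-\epsilon'|k-d|}$. It then outputs each $y$ with probability $g_k(y|D)$, and a new symbol $\perp$ with the remaining probability.

For a set $E$ not containing $\perp$, inequality (2) gives
$$M'(E|D')\le w_0+\sum_{k\ge1}w_k\sum_{y\in E}g_{k-1}(y|D)\le w_0+e^{\epsilon'}M'(E|D).$$
Applying (2) with $D$ and $D'$ exchanged gives
$$M'(\perp|D')\le w_{2d}+\sum_{k<2d}w_k\Big(1-\sum_yg_{k+1}(y|D)\Big)\le w_{2d}+e^{\epsilon'}M'(\perp|D).$$
Privacy follows, because $w_0+w_{2d}\le2e^{-\epsilon'd}\le n^{-\log n}$.

For accuracy, note that $M'(y|D)\le M_\emptyset(y|D)$ and that $M_\emptyset(\mu^m)=M(\mu^n)$. The total variation distance is therefore the probability of $\perp$. By a union bound over the elements of $B$, this is at most
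$$2d\;\mathbb E\sum_y\max_i\big(M_\emptyset(y|D)-M_{\{i\}}(y|D)\big)=2d\,t_m(\mu)\le\frac1{\log n}.\qquad\square$$

### 3.3 Finite Population Model

Draw a population $Z\sim\mu^N$ and independent uniform indices $\iota_1,\dots,\iota_n\in[N]$. Let $Y\sim M(\cdot|Z_{\iota_1},\dots,Z_{\iota_n})$, and put
$$W=(Z,Y),\qquad \omega_i=\{j:\iota_j=i\},\qquad V=\{i:\omega_i\ne\emptyset\}.$$
Thus $V$ is the part of the population that was used. Let $X$ be the union of $V$ with an independent $\lambda$-random subset of $[N]$. The indicators of $i\in V$ and $i\in X$ are written $V_i$ and $X_i$.

**Lemma 2.** If $n+2\lambda N\le m\le N$, then $t_m(\mu)\le4\,\mathbb E\max_i\Pr(i\in V|W,X)$.

*Proof.* Let $\mathcal G$ be the event that the $\iota_j$ are distinct and $|X|\le m$. The birthday bound and Markov's inequality give $\Pr(\mathcal G)\ge1/4$.

When $|X|\le m$, an observer of $(W,X)$ extends $X$ to $m$ indices, lists them in uniformly random order $i_1,\dots,i_m$, and forms $D=(Z_{i_1},\dots,Z_{i_m})$. Put $\sigma=\{l:i_l\in V\}$. Given $\mathcal G$, the triple $(D,\sigma,Y)$ has the law of Section 3.1. For the best $\varphi$, the guess $i_{\varphi(D,Y)}$ therefore lies in $V$ with probability at least $t_m(\mu)/4$. $\square$

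The following observation connects this model to Definition 1.

**Remark 1.** Fix $T\subsetneq[N]$ and condition on $Z$ and $\omega_T=(\omega_i)_{i\in T}$. The users in $A=\bigcup_{i\in T}\omega_i$ then have fixed records. The other indices $\iota_j$ are i.i.d. uniform on $[N]\setminus T$. If $|A|\le qn$, the records follow a prior in $\mathbb D_q$, whose common distribution is the empirical law of $(Z_i)_{i\notin T}$.

### 3.4 From Tracing to a Predictable Set

The next lemma holds for any joint law of $(\omega,W)$.

**Lemma 3.** There is an absolute constant $C_0$ such that the following holds for large $N$ and $\lambda\in[1/N,1]$. Suppose that
$$\mathbb E\max_i\Pr(i\in V|W,X)>2\tau.$$
Then there exist

- a random variable $\Xi$ independent of $(\omega,W)$,
- a $\theta$-random set $T\subseteq[N]$ determined by $\Xi$, with $\theta\le C_0(\log N)^{-3/2}$, and
- a random set $F\subseteq V\setminus T$ with $\mathbb E|F|\ge\tau/2$,

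such that $O=(W,\Xi,\omega_T)$ satisfies
$$I(F;\omega|O)\le\mathbb E|F|\cdot\Big(\log\frac1{\lambda\tau}+C_0\Big). \tag{3}$$

*Proof outline.* We reveal a few random coordinates of $\omega$ in rounds. In each round, we add to $F$ every member of $V$ whose posterior probability is at least $\tau$. Given $X$, this set costs about $\log(1/\tau)$ per element to describe. We stop at a round where its expected size has almost ceased to grow. Then $X$ can be exchanged, one coordinate at a time, for a further round of revealed coordinates. The exchange costs about $\log(1/\lambda)$ per element of $F$, and the contributions of all other coordinates cancel. The full proof is in Sections A and B.

### 3.5 Sufficient Sample Size

**Theorem 1.** Fix $\epsilon>0$, $q\in(0,1)$ and $\eta>0$. For all $n\ge n_0(\epsilon,q,\eta)$ and $\delta\le1/(n\log^8n)$, every $(\epsilon,\delta,q)$-pufferfish private mechanism on $n$ users has a DP simulator on at most $n^{2-q+\eta}$ users.

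*Proof.* We may assume $\eta<q$. Put
$$\zeta=\eta/4,\qquad\lambda=n^{\eta-q}/4,\qquad m=n+\lceil2\lambda N\rceil\le n^{2-q+\eta}.$$
By Lemmas 1 and 2, it suffices to show that the hypothesis of Lemma 3 fails for every $\mu$. Suppose it holds for some $\mu$. Then (3) gives
$$I(F;\omega|O)\le(q-4\zeta+o(1))\,\mathbb E|F|\log n. \tag{4}$$

We first bound individual posteriors. Fix a set $B$ with $|B|\le(q-\zeta)N$ and an index $i\notin B$. Write
$$\pi_i^B=\Pr(i\in V|W,\omega_B),\qquad p=\frac{e^\epsilon}{(1-q)n}.$$
By Hoeffding's inequality, at most $qn$ of the $\iota_j$ lie in $B$, except with probability $e^{-2\zeta^2n}$. When this holds, Remark 1, inequality (1) and a union bound over users give, for every output set $E$,
$$\Pr(i\in V,\,Y\in E\mid Z,\omega_B)\le p\Pr(Y\in E\mid Z,\omega_B)+p\delta.$$
Let $E$ consist of the outputs for which $\pi_i^B>2p$. Then the first term on the right is at most half of the left side. Hence
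$$\Pr(i\in V,\ \pi^B_i>2p)\le2p\delta+e^{-2\zeta^2n}. \tag{5}$$

Now let $T'$ be a $(q-3\zeta)$-random set, independent of everything else. Let $e'_i=\omega_i$ for $i\in T'$, and let $e'_i$ be an erasure symbol otherwise. Put $O_i=(O,e'_{<i})$ and $\pi_i=\Pr(i\in V|O_i)$. Data processing and the chain rule give
$$I(F;\omega|O)\ge I(F;e'|O)=(q-3\zeta)\sum_iI(F;\omega_i|O_i).$$
Moreover,
$$I(F;\omega_i|O_i)\ge I(F;V_i|O_i)\ge\mathbb E\big[\mathbf 1\{i\in F\}\log(1/\pi_i)\big].$$
The last step writes mutual information as an expected relative entropy and uses that $i\in F$ forces $V_i=1$.

Since $(\Xi,T')$ is independent of $(\omega,W)$, we have $\pi_i=\pi_i^{B_i}$ for $B_i=T\cup(T'\cap[i-1])$. For large $n$, $|B_i|\le(q-\zeta)N$ except with probability $e^{-2\zeta^2N}$. Also, $i\in F$ implies $i\in V\setminus B_i$. So (5) yields
$$\sum_i\Pr(i\in F,\ \pi_i>2p)\le2Np\delta+e^{-\Omega(n)}=o(\tau).$$
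As $\mathbb E|F|\ge\tau/2$, we conclude that
$$I(F;\omega|O)\ge(q-3\zeta)\big(\mathbb E|F|-o(\tau)\big)\log\frac1{2p}=(q-3\zeta-o(1))\,\mathbb E|F|\log n.$$
This contradicts (4) for large $n$. All the estimates are uniform in $M$ and $\mu$. $\square$

## 4 NECESSARY SAMPLE SIZE

The exponent in Theorem 1 cannot be lowered, even by a DP mechanism designed for a single task.

**Theorem 2.** Fix $q\in(0,1)$, $\eta\in(0,1)$ and $\epsilon,\epsilon'>0$. For all large $n$ there is a statistical task on a finite alphabet such that

(a) an $(\epsilon,n^{-\log n},q)$-pufferfish private mechanism on $n$ users succeeds with probability at least $0.97$ for every distribution of the task;

(b) every $(\epsilon',1/(10m))$-DP mechanism on $m\le n^{2-q-\eta}$ users succeeds with probability at most $0.56$ for some distribution of the task.

*The task.* Put
$$\zeta=\eta/8,\qquad r=\lceil\log^3n\rceil,\qquad K=n^5,\qquad R=\lceil n^{(2-q-6\zeta)r}\rceil.$$
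We call the elements of $[K]$ *keys* and those of $[R]$ *colors*. Fix a surjective coloring $h:[K]^r\to[R]$, to be chosen in Section C.

An instance consists of labels $\ell:[R]\to\{0,1\}$ and share bits $w(k,s)$, for $k\in[K]^r$ and $s\in[r]$, such that
$$w(k,1)\oplus\dots\oplus w(k,r)=\ell(h(k)). \tag{6}$$
The record with key $u$ consists of $u$ and all shares $w(k,s)$ with $k_s=u$. The distribution $\mu_w$ is uniform on these $K$ records. A valid output is any pair $(c,\ell(c))$. The alphabet contains all records of this format, with arbitrary bits.

*The mechanism.* Fix $r$ disjoint blocks of $n_1=\lfloor n/r\rfloor$ users. Let $\Gamma$ be $n$ minus the number of distinct keys in the dataset, and let $\beta=r\log n$.

1. With probability $1-0.99e^{-\Gamma/\beta}$, output $\perp$.
2. Otherwise select one uniform user from each block, and let $k$ be the tuple of their keys. For each $s$, read the bit that the $s$th selected record holds for $(k,s)$. Output $h(k)$ and the parity of these bits, with the parity flipped with probability $0.01$.

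*Proof outline.* If step 1 passes with non-negligible probability, a typical selected key has entropy about $\log n$ when its user is known and at least about $2\log n$ otherwise. The color is then nearly uniform, whatever the target's record is. On the other hand, predicting a label requires a tuple of that color inside the dataset. With $n^{2-q-\eta}$ users, finding such a color identifies a participant. The full proof is in Section C.

## 5 PURE PUFFERFISH PRIVACY

When $\delta=0$, the guarantee extends to groups of every size, including groups much larger than $qn$.

**Lemma 4.** Let $M$ be symmetric and $(\epsilon,0,q)$-pufferfish private, and put $C=e^{1+e^\epsilon}$. For every $\rho=(A,s_A,\mu)\in\mathbb D_q$, distinct $j_1,\dots,j_l\notin A$ and records $b_1,\dots,b_l$,
$$P(y|S_{j_1}=b_1,\dots,S_{j_l}=b_l,\rho)\le C^lP(y|\rho).$$

*Proof.* Let $n'=n-|A|$ and let $\nu$ be the empirical law of $b_1,\dots,b_l$. Put $\rho_t=(A,s_A,(1-t)\mu+t\nu)$ and $f(t)=P(y|\rho_t)$. By (1),
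$$f'(t)=n'\sum_a\big(\nu(a)-\mu(a)\big)P(y|S_{j_1}=a,\rho_t)\le n'e^\epsilon f(t).$$
Hence $f(l/n')\le e^{le^\epsilon}f(0)$.

Under $\rho_{l/n'}$, each unknown user picks each index $k\in[l]$ with probability $1/n'$ and takes the record $b_k$. Otherwise the user draws from $\mu$. Every index is picked exactly once with probability $a_{n'}/a_{n'-l}$, where $a_j=j!/j^j$ and $a_0=1$. This is at least $e^{-l}$, since $a_{j+1}/a_j\ge1/e$. By symmetry, $f(l/n')$ is therefore at least $e^{-l}$ times the left side of the claim. $\square$

**Theorem 3.** Fix $\epsilon>0$. For all large $n$, every $(\epsilon,0,1/\log n)$-pufferfish private mechanism on $n$ users has a DP simulator on $O(n\log^7n)$ users.

*Proof.* Put
$$p=2C/n,\qquad\lambda=e^{C_0+2}p/\tau,\qquad m=n+\lceil2\lambda N\rceil=O(n\log^7n).$$
As before, it suffices to refute the hypothesis of Lemma 3. If it holds, then (3) gives
$$I(F;\omega|O)\le\mathbb E|F|\,\big(\log(1/p)-2\big). \tag{7}$$

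Let $\mathcal G$ be the event that $|T|\le N/(2\log n)$ and at most $n/\log n$ of the $\iota_j$ lie in $T$. It is determined by $O$. Since $\theta=o(1/\log n)$, Hoeffding's inequality gives $\Pr(\mathcal G^c)\le e^{-\Omega(n/\log^2n)}$.

On $\mathcal G$, take any $B\subseteq[N]\setminus T$. There are at most $n^{|B|}$ ways to assign distinct users to its elements. Remark 1, Lemma 4 and Bayes' rule give
$$\Pr(B\subseteq V|O)\le\Big(\frac{Cn}{N-|T|}\Big)^{|B|}\le p^{|B|}.$$
Given $O$ and $F=B$, the law of $\omega$ is supported on the event $B\subseteq V$. Its relative entropy from the law given $O$ alone is thus at least $|B|\log(1/p)$. Since $|F|\le n$ and $\mathbb E|F|\ge\tau/2$,
$$I(F;\omega|O)\ge\big(\mathbb E|F|-n\Pr(\mathcal G^c)\big)\log(1/p)\ge\mathbb E|F|\,\big(\log(1/p)-1\big).$$
This contradicts (7). $\square$

**Remark 2.** Enlarging the class of priors only strengthens the privacy requirement. Theorems 1 and 3 therefore apply to every pufferfish framework with these secrets whose priors include $\mathbb D_q$, including frameworks that also allow correlated users.

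## 6 CONCLUSION

We determined the largest advantage of pufferfish privacy over DP when the adversary knows a fraction $q$ of the records and the rest are i.i.d. With approximate privacy, $n$ users can do the work of $n^{2-q\pm o(1)}$ users, and never more. With pure privacy, the advantage over approximate DP is at most polylogarithmic, already for a vanishing known fraction.

These results concern sample size only. The simulator enumerates subsamples, and the task in Theorem 2 is a constructed one with very large records. We leave open whether the exponent $2-q$ can be attained in polynomial time, and whether a natural estimation problem exhibits it. For pure privacy, we also leave open the exact cost when $q=0$, or when the simulator must itself be purely private.

---

# Supplementary Material

## A AN INEQUALITY FOR ONE COORDINATE

The next lemma assumes no Markov relation among its variables. This is needed because the set $F$ of Lemma 3 depends on the noise in $X$.

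**Lemma 5.** Let $U$ take finitely many values, and let $V\le X$ be bits with $\Pr(X=1)\ge\lambda>0$. For $0<\tau\le1/256$,
$$I(U;V)-I(U;V|X)\le\Big(\log\frac1\lambda+4\Big)\xi+3\sqrt\tau\,\big(I(U;V)+I(U;X)\big),$$
where $\xi=\mathbb E[\Pr(V=1|U,X)-\tau]_+$.

*Proof.* Let $a=\Pr(V=1|U)$ and $w=\Pr(X=1|U)$, with means $\bar a$ and $\bar w$. Then $\xi=\mathbb E[a-\tau w]_+$. Put
$$\alpha=|\sqrt a-\sqrt{\bar a}|,\qquad\gamma=|\sqrt w-\sqrt{\bar w}|,\qquad\phi=w\log\frac w{\bar w}-w+\bar w.$$
The inequality $u\log(u/v)-u+v\ge(\sqrt u-\sqrt v)^2$ gives
$$\mathbb E\alpha^2\le I(U;V),\qquad\mathbb E\gamma^2\le\mathbb E\phi\le I(U;X). \tag{8}$$

The part of $I(U;V|X)$ coming from $(V,X)=(0,1)$ is nonnegative, by the log-sum inequality. Dropping it, we obtain
$$I(U;V)-I(U;V|X)\le\mathbb E\Big[a\log\frac w{\bar w}\Big]+\mathbb E\Big[(1-a)\log\frac{1-a}{1-\bar a}\Big]. \tag{9}$$

*The second term.* For $f\ge0$ and $c>0$,
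$$\mathbb E\Big[f\log\frac f{\mathbb Ef}\Big]\le\mathbb E\Big[f\log\frac fc-f+c\Big]\le\frac{\mathbb E(f-c)^2}{c}.$$
Take $f=1-a$ and $c=1-\min\{\bar a,\tau\}\ge1/2$. The second term of (9) is then at most
$$4\,\mathbb E[a-\tau]_+^2+4\,\mathbb E\big(\min\{a,\tau\}-\min\{\bar a,\tau\}\big)^2\le4\xi+16\tau\,\mathbb E\alpha^2. \tag{10}$$

*The first term.* Let $b=\min\{a/w,\tau\}$, with $b=0$ if $w=0$, and let $b_0=\min\{\bar a/\bar w,\tau\}$. We have $a=bw+[a-\tau w]_+$ and $\mathbb E(w-\bar w)=0$. Therefore
$$\mathbb E\Big[a\log\frac w{\bar w}\Big]\le\xi\log\frac1\lambda+\tau\,\mathbb E\phi+\mathbb E\big[(b-b_0)(w-\bar w)\big]. \tag{11}$$
Since $\sqrt{bw}=\min\{\sqrt a,\sqrt{\tau w}\}$, and likewise for $\sqrt{b_0\bar w}$,
$$|\sqrt{bw}-\sqrt{b_0\bar w}|\le\alpha+\sqrt\tau\,\gamma.$$
By the triangle inequality, both $|\sqrt b-\sqrt{b_0}|\sqrt w$ and $|\sqrt b-\sqrt{b_0}|\sqrt{\bar w}$ are at most $\alpha+2\sqrt\tau\gamma$. Factoring the two differences of squares gives
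$$(b-b_0)(w-\bar w)\le4\sqrt\tau\,\gamma\,(\alpha+2\sqrt\tau\gamma)\le2\sqrt\tau(\alpha^2+\gamma^2)+8\tau\gamma^2.$$
Combine this with (8)–(11) and use $16\tau\le\sqrt\tau$. $\square$

## B PROOF of LEMMA 3

Put $L=\log N$, $\kappa=3\sqrt\tau$ and $\Delta=4\sqrt\tau$. For large $N$ we have $(1-\kappa)\Delta\ge\kappa$.

**The rounds.** Let $T^1,T^2,\dots$ be independent $\Delta$-random subsets of $[N]$, independent of $(\omega,W,X)$. Define
$$T_k=T^1\cup\dots\cup T^k,\qquad W_k=(W,T^1,\dots,T^k,\omega_{T_k}),$$
so that $T_0=\emptyset$ and $W_0=W$. Starting from $F_{-1}=\emptyset$, set
$$F_k=F_{k-1}\cup\{i\in V\setminus T_k:\ \Pr(i\in V|W_k,X,F_{k-1})\ge\tau\},\qquad u_k=\mathbb E|F_k|.$$
The largest posterior is at most $\tau$ plus the sum of all posteriors that reach $\tau$. Hence $\mathbb E\max_i\Pr(i\in V|W,X)\le\tau+u_0$, and the hypothesis gives $u_0>\tau$.

**Entropy bounds.** Given $(W_k,X,F_{k-1})$, the set $F_k$ is determined by the bits $V_i$ of those $i\notin T_k\cup F_{k-1}$ whose posterior $\pi$ is at least $\tau$. Such a bit has entropy at most $\pi\log(e/\pi)\le\pi\log(e/\tau)$. These posteriors have expected sum $u_k-u_{k-1}$. By induction,
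$$H(F_k|W_k,X)\le u_k\log(e/\tau). \tag{12}$$
Subadditivity and concavity also give
$$H(F_k)\le u_k\log(eN/u_k)\le2Lu_k. \tag{13}$$

**Choice of round.** The sequence $u_k$ is nondecreasing and lies in $(\tau,N]$. Moreover, $(1+1/L)^{4L^2}\ge N^2>N/\tau$. So there is a deterministic $k<\lceil4L^2\rceil$ with
$$u_{k+1}\le(1+1/L)\,u_k. \tag{14}$$
Fix this $k$ and write $U=F_k$. Let $e_i=\omega_i$ for $i\in T^{k+1}$, and let $e_i$ be an erasure symbol otherwise. Then $W_{k+1}$ is equivalent to $(W_k,e)$.

**Exchanging noise for erasure.** For an observation $G$, define
$$\Phi(G)=I(U;\omega|G)-\kappa H(U|G).$$
Let $G_i=(W_k,X_{<i},e_{>i})$. The event $i\in T^{k+1}$ is independent of $(U,\omega,G_i)$, so
$$\Phi(G_i,e_i)=\Phi(G_i)-(1-\kappa)\Delta\,I(U;\omega_i|G_i). \tag{15}$$
With $d_i=I(U;\omega|G_i)-I(U;\omega|G_i,X_i)$, we also have
$$\Phi(G_i,X_i)=\Phi(G_i)-d_i+\kappa I(U;X_i|G_i). \tag{16}$$

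The noise at coordinate $i$ is independent of $(\omega,G_i)$. Thus $I(\omega;X_i|G_i)=I(V_i;X_i|G_i)$ and $\Pr(X_i=1|G_i)\ge\lambda$. The chain rule gives
$$\begin{aligned}d_i&=I(\omega;X_i|G_i)-I(\omega;X_i|G_i,U)\\&\le I(V_i;X_i|G_i)-I(V_i;X_i|G_i,U)\\&=I(U;V_i|G_i)-I(U;V_i|G_i,X_i).\end{aligned}$$
Values of $G_i$ for which $i\in T_k$ determine $V_i$, so they contribute zero to the last line. Applying Lemma 5 at every other value of $G_i$ yields
$$d_i\le\Big(\log\frac1\lambda+4\Big)\xi_i+\kappa I(U;\omega_i|G_i)+\kappa I(U;X_i|G_i),$$
where
$$\xi_i=\mathbb E\Big[\mathbf 1\{i\notin T_k\}\,\big[\Pr(i\in V|U,G_i,X_i)-\tau\big]_+\Big].$$
Together with (15), (16) and $(1-\kappa)\Delta\ge\kappa$, this shows that
$$\Phi(G_i,e_i)-\Phi(G_i,X_i)\le\Big(\log\frac1\lambda+4\Big)\xi_i.$$
The left side telescopes over $i$, because $(G_i,X_i)$ and $(G_{i+1},e_{i+1})$ are the same observation. The sum is $\Phi(W_{k+1})-\Phi(W_k,X)$. Therefore
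$$I(U;\omega|W_{k+1})\le H(U|W_k,X)+\kappa H(U)+\Big(\log\frac1\lambda+4\Big)\sum_i\xi_i. \tag{17}$$

**The remaining posteriors.** Let $\pi'_i=\Pr(i\in V|U,W_k,X,e_{-i})$, where $e_{-i}$ omits coordinate $i$. This conditioning refines the one in $\xi_i$. By Jensen's inequality,
$$\xi_i\le\mathbb E\big[\mathbf 1\{i\notin T_k\}[\pi'_i-\tau]_+\big]\le\Pr(i\in V\setminus T_k,\ \pi'_i\ge\tau).$$
The event $i\notin T^{k+1}$ is independent of $(\omega,U,W_k,X,e_{-i})$. On this event, $\pi_i'=\Pr(i\in V|W_{k+1},X,F_k)$. Hence $(1-\Delta)\xi_i\le\Pr(i\in F_{k+1})$, and
$$\sum_i\xi_i\le\frac{u_{k+1}}{1-\Delta}. \tag{18}$$

**Conclusion.** Substitute (12), (13), (14) and (18) into (17). Since $\log(1/\lambda)\le L$ and $\kappa,\Delta=O(L^{-7/2})$,
$$I(U;\omega|W_{k+1})\le u_k\Big(\log\frac1{\lambda\tau}+O(1)\Big).$$
Take $\Xi=(T^1,\dots,T^{k+1})$, $T=T_{k+1}$ and $F=U\setminus T$. Then $O=W_{k+1}$, and $T$ is $\theta$-random with $\theta\le(k+1)\Delta=O(L^{-3/2})$.

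An element that enters $U$ in round $l$ is outside $T_l$, and the sets of later rounds are independent of its entry. So $\mathbb E|F|\ge(1-\theta)u_k\ge\tau/2$. Finally, $F$ is a function of $(U,O)$, and $\theta\log(1/(\lambda\tau))=o(1)$. This proves (3). $\square$

## C PROOF of THEOREM 2

Let $m_0=\lfloor n^{2-q-8\zeta}\rfloor$ and $\delta=n^{-\log n}$. The construction uses a random function to extract randomness from independent sources, as in Chor and Goldreich (1988). Part (b) is a tracing argument in the style of Bun et al. (2014).

### C.1 The Coloring

For large $n$, there is a coloring $h$ with the following two properties.

**(H1)** For every color $c$ and every product $f(k)=\prod_sf_s(k_s)$ with $f_s:[K]\to[0,1]$,
$$\frac1{2R}\sum_kf(k)-2rK\le\sum_{k:\,h(k)=c}f(k)\le\frac2R\sum_kf(k)+2rK.$$

**(H2)** For every color $c$ and every set $B$ of at most $m_0$ keys, at most $2n^2$ keys *complete* $(B,c)$. A key $u$ completes $(B,c)$ if some tuple in $(B\cup\{u\})^r$ contains $u$ and has color $c$.

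Choose $h$ uniformly at random. The inequalities in (H1) are affine in each $f_s$, so it suffices to check indicator functions. The middle sum is then a binomial variable $\Sigma$ with some mean $t$. It satisfies $\mathbb Ee^{\Sigma}\le e^{2t}$ and $\mathbb Ee^{-\Sigma}\le e^{-t/2}$. Each inequality thus fails with probability at most $e^{-2rK}$. A union bound over the $2^{rK+1}R$ inequalities gives failure probability $o(1)$. Taking $f=1$ shows that $h$ is surjective.

For (H2), fix $(B,c)$. The keys outside $B$ complete it independently, because they involve disjoint sets of tuples. Each does so with probability at most
$$(m_0+1)^r/R\le(2n^{-2\zeta})^r\le K^{-2}.$$
The probability that $n^2$ or more of them do so is at most $K^{-n^2}$. There are at most $(K+1)^{m_0}R=K^{o(n^2)}$ pairs $(B,c)$, and $|B|\le n^2$. So (H2) also fails with probability $o(1)$.

### C.2 Proof of (a)

Under $\mu_w$, all keys are distinct with probability $1-o(1)$. By (6), the mechanism succeeds with probability at least $0.99^2-o(1)>0.97$.

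For privacy, fix any $\rho=(A,s_A,\mu)\in\mathbb D_q$, a target $j\notin A$ and records $a,b$. Let $g_a$ be the probability of passing step 1 when $S_j=a$. Let $Q_a$ be the output law when $S_j=a$ and step 1 is skipped.

Changing one record changes $\Gamma$ by at most one. Hence
$$g_a\le e^{1/\beta}g_b,\qquad1-g_a\le(1+100/\beta)(1-g_b).$$
The second inequality settles the output $\perp$. Conditioning on the selected users and their records fixes at most $r$ further records. So, for $E$ not containing $\perp$,
$$e^{-r/\beta}g_aQ_a(E)\le P(E|S_j=a,\rho)\le e^{r/\beta}g_aQ_a(E),$$
and the same holds for $b$. Here $r/\beta=o(1)$. If $g_a\le\delta$, the other outputs have total probability at most $\delta$, and we are done. It remains to prove, when $g_a>\delta$, that
$$Q_a(E)\le(1+o(1))\,Q_b(E)+\delta/2. \tag{19}$$

**What passing certifies.** Put $\Gamma_0=\beta\log(2/\delta)=O(\log^6n)$. From $g_a>\delta$ we get
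$$\Pr(\Gamma\le\Gamma_0\mid S_j=a,\rho)\ge\delta/2. \tag{20}$$
In particular, there is a set $A'\subseteq A$ of users with distinct keys such that $|A\setminus A'|\le\Gamma_0$.

Call a key *heavy* if its $\mu$-probability exceeds $n^{-2+2\zeta}$. We claim that the heavy keys have total probability at most $\zeta$. Suppose otherwise, and split the at least $(1-q)n-1$ random users into two halves. Except with probability $e^{-\Omega(n)}$, the first half contains $\Omega(n)$ users with heavy keys. Unless these users already force $\Gamma>\Gamma_0$, they hold $\Omega(n)$ distinct heavy keys, of total probability $\Omega(n^{2\zeta-1})$. The second half then repeats these keys $\Omega(n^{2\zeta})$ times, except with probability $e^{-\Omega(n^{2\zeta})}$. This contradicts (20).

**Entropy of the selected keys.** If $j$ is in no block, then $Q_a=Q_b$. Otherwise assume that $j$ is in block 1, the other cases being identical. For $s\ge2$, define
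$$v_s=\begin{cases}1&\text{if the user selected from block }s\text{ is in }A',\\2&\text{if that user is outside }A\text{ and its key is not heavy},\\0&\text{otherwise.}\end{cases}$$
The pairs $(v_s,k_s)$ are independent of each other and of block 1. For every key $u$,
$$\Pr(v_s=v,\ k_s=u)\le n^{-(1-\zeta)v}. \tag{21}$$

Let $q_s$ be the fraction of block $s$ that lies in $A$. Then $\sum_sq_s\le qr+o(1)$, and
$$\mathbb E\sum_{s\ge2}v_s\ge\sum_{s\ge2}\big(q_s+2(1-q_s)(1-\zeta)\big)-\frac{\Gamma_0}{n_1}\ge(2-q-2\zeta)r-3.$$
By Hoeffding's inequality, the event $\mathcal G=\{\sum_{s\ge2}v_s\ge(2-q-3\zeta)r\}$ fails with probability $e^{-\Omega(r)}\le\delta/2$.

**Law of the color.** Fix a pattern $(v_s)$ in $\mathcal G$. Let $f_1$ be any law for $k_1$. For $s\ge2$, let $f_s$ be the left side of (21) multiplied by $n^{(1-\zeta)v_s}$. Apply (H1), undo the scaling, and sum over the at most $3^r$ patterns. The additive errors total at most
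$$3^r\cdot2rK\cdot n^{-(2-q-5\zeta)r}=o(1/R).$$
Thus, for every law of $k_1$ and every color $c$,
$$\frac1{4R}\le\Pr\big(\mathcal G,\ h(k)=c\big)\le\frac3R. \tag{22}$$

Write $Q_a=(1-1/n_1)Q^0+Q^1_a/n_1$, where $Q^0$ conditions on $j$ not being selected and $Q^1_a$ on $j$ being selected. The law $Q^0$ does not depend on $a$. By (22) and the random flip, it gives every color–bit pair probability at least $1/(400R)$. By (22) again,
$$Q^1_a(E)\le\frac{3|E|}R+\frac\delta2\le1200\,Q^0(E)+\frac\delta2.$$
Since $Q_b\ge(1-1/n_1)Q^0$ and $n_1\to\infty$, inequality (19) follows.

### C.3 Proof of (b)

Choose $\ell$ uniformly, and choose the shares uniformly subject to (6). Call a color *covered* if it is the color of a tuple whose keys all occur in the dataset.

If $c$ is not covered, every tuple of color $c$ has a share that is absent from the dataset. Flipping $\ell(c)$, together with one such share in each of these tuples, preserves both the dataset and the law of the instance. So $\ell(c)$ is uniform given the dataset. The average success probability is therefore at most
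$$\tfrac12+\tfrac12\Pr(\text{the output color is covered}).$$

Now fix an instance. If the output color $c$ is covered, then the key of some user $j$ completes $(B_j,c)$, where $B_j$ is the set of the other users' keys. Fix those other keys. Let $E_u$ be the set of outputs whose color $c$ is such that $u$ completes $(B_j,c)$. With $\delta'=1/(10m)$, DP gives
$$\Pr(E_u\mid j\text{ has key }u)\le e^{\epsilon'}\Pr(E_u\mid j\text{ has key }1)+\delta'.$$
By (H2), each output belongs to at most $2n^2$ of the sets $E_u$. Averaging over $u$ and summing over the $m\le n^2$ users, we get
$$\Pr(\text{the output color is covered})\le m\Big(\frac{2e^{\epsilon'}n^2}K+\delta'\Big)\le0.1+o(1).$$
The average success probability is thus at most $0.55+o(1)$. For large $n$, some instance has success probability at most $0.56$. $\square$
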